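# Gauss–Newton Training Overcomes Vanishing Gradients in Linear RNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments going back to 2011 suggest that Gauss–Newton methods can teach a recurrent neural network (RNN) long-range dependencies on which gradient descent stalls. Kernel-regime theory does not explain this. It keeps the Jacobian nearly fixed, and a dependency of lag $T$ then requires weights exponential in $T$. We prove that Gauss–Newton training does overcome vanishing gradients in linear RNNs. Start from random recurrent weights of gain below one and a zero readout, at a width linear in $T$. Then the Gauss–Newton flow learns almost every filter with lags up to $T$. For filters of bounded norm its path has length $O(T)$, improving to the optimal $O(\sqrt T)$ under orthogonal initialization. For orthogonal initialization and polynomial width, we also prove that the clipped Gauss–Newton iteration learns a delay of $T$ in polynomially many steps with bounded weights, while gradient descent needs exponentially many. After a small perturbation of the labels and a polynomial rescaling of the output, the upper bound extends to every bounded scalar filter with lags up to $T/2$.

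## 1 Introduction

The state of a contracting recurrent network forgets its inputs at a geometric rate. A dependency of lag $T$ therefore contributes an exponentially small amount to the gradient. This is the vanishing gradient problem [BSF94], and most remedies for it change the architecture or the initialization.

Martens and Sutskever [MS11] proposed changing the optimizer. Their Hessian-free method, which is based on the Gauss–Newton matrix, solved long-lag tasks that had defeated gradient descent. Pascanu et al. [PMB13] offered a heuristic explanation and left the analysis open. It was then found that momentum does about as well if the initialization is carefully tuned [SMDH13]. This leaves the question of whether curvature information can, by itself, create long memory in a network that starts without it.

Dividing by the curvature does not answer the question. It replaces an exponentially small gradient by an exponentially long step, and following that step gives a network with short memory and an enormous readout. A positive answer must show that the directions, when followed a short distance at a time, reach a solution of moderate size. We prove this for linear RNNs. To our knowledge it is the first such guarantee for a recurrent network.

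**Main Contributions:**

- We prove global convergence of the Gauss–Newton flow for almost every target filter, at a width linear in the memory length. The path has polynomial length, and for orthogonal initialization our bound is optimal up to a constant (Theorem 3.4).
- We identify the mechanism. A conservation law implies that a readout of large norm $R$ must be accompanied by a change of about $R\sqrt T$ or more in the recurrent matrix (Lemma 3.2). Amplifying the output by $e^{O(T)}$ then costs only a constant factor in distance.
- We prove a polynomial bound on the number of discrete steps for a class of long-lag tasks (Theorem 4.1 and Corollary 4.2). On the delay task this is an exponential separation from gradient descent (Proposition 2.1).

**Prior Work.** Emami et al. [ESP+21] showed that gradient descent on an infinitely wide linear RNN acts like gradient descent on a convolution whose lags are weighted geometrically. Li et al. [LHEL21] studied a related slowdown in continuous time. Hardt et al. [HMR18] proved convergence of projected gradient descent in a canonical parameterization, under a condition on the poles of the target.

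Gauss–Newton and natural gradient methods converge quickly when the Jacobian stays close to its initial value [ZMG19]. Such guarantees need a width or an output scale that grows with the inverse of the Jacobian's least singular value, which here is exponential in $T$. Arbel et al. [AMW23] go beyond this regime for one hidden layer, starting from a nearly optimal readout. Curvature-corrected dynamics are also understood in deep linear networks with untied layers [BLH18, Huh20, SL26]. Those models are homogeneous of a single degree, whereas an RNN shares one matrix among terms of all degrees up to $T$.

Our proofs use several known tools. The conserved matrix is the one from Euclidean norm balancing of linear systems [HM94], and related laws for training appear in [DHL18, Huh20, CMG+23]. Testing a self-commutator against Krylov subspaces is familiar from proofs of the Berger–Shaw theorem [BS73]. The use of Sard's theorem follows the global Newton method [Sma76]. We handle repeated products with one random matrix by conditioning, as in [BM11, ESP+21] and, for Haar matrices, [KN04].

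## 2 Linear RNNs and Gauss–Newton Training

**Linear RNNs.** Fix $T\ge1$ and put $N=T+1$. The network is
$$h_t=Wh_{t-1}+Bx_t,\qquad \hat y_t=Ch_t,\qquad t=0,\dots,T,$$
with $h_{-1}=0$, $x_t\in\mathbb R^d$, $h_t\in\mathbb R^n$ and any output dimension. All of $\theta=(W,B,C)$ is trained. The input-output map is determined by the filter
$$L(\theta)=[L_0,\dots,L_T]=CK(\theta),\qquad K(\theta)=[B,WB,\dots,W^TB].$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\top$ for transposition. For scalar inputs and outputs we write $B=b$ and $C=c^\top$.

**Loss.** The predictions on a training set are $\mathcal AL(\theta)$ for a linear map $\mathcal A$. We assume that $\mathcal A$ is injective, so there is a unique least-squares filter $L^*$, called the *target*. The excess squared loss is
$$\mathcal E(\theta)=\tfrac12\|\mathcal A(L(\theta)-L^*)\|^2 .$$

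**Initialization.** Fix a gain $g\in(0,1)$. We take $\theta_0=(W_0,B_0,0)$, where $B_0$ is a fixed matrix with orthonormal columns. Under *Gaussian initialization*, $W_0$ has i.i.d. $\mathcal N(0,g^2/n)$ entries. Under *orthogonal initialization*, $W_0=gU$ with $U$ Haar orthogonal. We put $\gamma=(1+g)/2$. Constants $c_g,C_g>0$ depend only on $g$ and may change between occurrences.

**The Gauss–Newton Direction.** Let $J(\theta)$ be the derivative of $L$. Call $\theta$ *regular* if $J(\theta)$ is onto. At a regular point, the shortest update that minimizes the loss of the linearized model is
$$v(\theta)=J^+(L^*-L(\theta)),\qquad J^+=J^\top(JJ^\top)^{-1}.\tag{1}$$
This is the zero-damping limit of the Gauss–Newton update used in Hessian-free optimization. Varying only $C$ shows that $\theta$ is regular whenever $K(\theta)$ has full column rank, and that then
$$\|J^+\|_{\rm op}\le 1/\sigma_{\min}(K).\tag{2}$$

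A target $L^*$ is *regular* if every $\theta$ with $L(\theta)=L^*$ is regular. By Sard's theorem, almost every target is regular. In particular, this holds with probability one if the labels have a density.

**The Delay Task.** The basic scalar example is $L^*=\mathbf e:=(0,\dots,0,1)$. It is regular. Indeed, if $L(\theta)=\mathbf e$, the Hankel matrix $(c^\top W^{i+j}b)_{0\le i,j\le T}$ is anti-triangular with unit anti-diagonal. It factors through $K$, so $K$ has full column rank.

**Proposition 2.1.** *Consider the delay task with orthogonal initialization and any width. Let $\mathcal A=I$, which corresponds to white inputs and a loss on the last output.*

*(a) Every solution of the model linearized at $\theta_0$ is at distance at least $g^{-T}$ from $\theta_0$.*

*(b) Every $\theta$ with $L(\theta)=\mathbf e$ is at distance at least $\sqrt{T+2}-\sqrt{1+g^2T}$ from $\theta_0$.*

*(c) Suppose that $\theta_k=\theta_0-\sum_{i<k}H_{ki}\nabla\mathcal E(\theta_i)$ for $k\le m$, with matrices satisfying $\sum_i\|H_{ki}\|_{\rm op}\le c_g\gamma^{-T/2}$. If $\mathcal E(\theta_i)\le\mathcal E(\theta_0)=\frac12$ for all $i<m$, then $\mathcal E(\theta_m)\ge\frac12-\gamma^T$. In particular, this bound holds for the first $\gamma^{-T/2}$ steps of gradient descent with learning rate at most $c_g$.*

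*Proof.* See Appendix B.1. ∎

Thus the linearized model needs exponentially large weights, and gradient descent needs exponentially many steps.

## 3 Length of the Gauss–Newton Path

We first study the flow $\dot\theta=v(\theta)$, which is smooth on the open set of regular points.

### 3.1 A Conservation Law

Define
$$\mu(\theta)=WW^\top-W^\top W+BB^\top-C^\top C .$$

**Lemma 3.1.** *Along the flow started at a regular point $\theta_0=(W_0,B_0,0)$, we have $L(\theta_t)=(1-e^{-t})L^*$ and $\mu(\theta_t)=\mu(\theta_0)$.*

**Lemma 3.2.** *Let $\theta_0=(W_0,B_0,0)$, $a\ge\max(1,\|W_0\|_{\rm op})$ and $\kappa=\|W_0W_0^\top-W_0^\top W_0\|_{\rm op}$. If $\mu(\theta)=\mu(\theta_0)$, then*
$$\|C\|^2\le\frac1N\Big(\|W-W_0\|+a\sqrt{Nd}\Big)^2+Nd\kappa+2d+\|L(\theta)\|^2 .$$

*Proof.* Both lemmas are proved in Appendix B.2. ∎

To interpret the second lemma, read $W_{ij}^2$ as a current from unit $j$ to unit $i$. Conservation of $\mu$ says that any current drawn by the readout must be supplied by the input weights. If the first $N$ filter coefficients are small, that current must cross $N$ successive cuts, and it adds to the norm of $W$ at each one.

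### 3.2 Deterministic Initial Conditions

**Theorem 3.3.** *Let $\theta_0=(W_0,B_0,0)$ satisfy $\|W_0\|_{\rm op},\|B_0\|_{\rm op}\le a$ and $\sigma_{\min}(K(\theta_0))\ge\lambda^N$, where $n\ge Nd$ and $0<\lambda\le1\le a$. Let $L^*$ be regular with $\|L^*\|\le M\le2^T$. Then the flow exists for all $t\ge0$, satisfies $\mathcal E(\theta_t)=e^{-2t}\mathcal E(\theta_0)$, and converges to a global minimizer. With $\kappa$ as in Lemma 3.2, its total length is at most*
$$128\,a^{3/2}\lambda^{-3}(1+D),\qquad D=a\sqrt{Nd}+\sqrt{N(Nd\kappa+2d+M^2)} .$$

*Proof.* See Appendix B.3. ∎

The initial conditioning enters this bound only through its $N$-th root.

### 3.3 Random Initial Conditions

**Theorem 3.4.** *Let $n\ge16Nd$. With probability at least $1-2Te^{-n/32}$, the following holds simultaneously for all regular targets with $\|L^*\|\le M\le2^T$. The flow exists for all time, satisfies $\mathcal E(\theta_t)=e^{-2t}\mathcal E(\theta_0)$, and converges to a global minimizer. For an absolute constant $A_0$, its length $\ell$ satisfies*
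$$\ell\le A_0\,g^{-3}\cdot\begin{cases}T\sqrt d+M\sqrt T&\text{under Gaussian initialization,}\\ \sqrt{Td}+M\sqrt T&\text{under orthogonal initialization.}\end{cases}$$

*Proof.* By Lemma C.1, Theorem 3.3 applies with $a=3$ and $\lambda=g/13$. We have $\kappa\le9$ in the Gaussian case and $\kappa=0$ in the orthogonal case. ∎

The weights stay within distance $\ell$ of their initial values. If the speed of the flow is capped at one, it reduces the loss by a factor $\epsilon$ within time $\ell+\frac12\log(1/\epsilon)$. By Proposition 2.1(b), the order $\sqrt T$ cannot be improved by any training method.

## 4 Learning Long Lags in Polynomially Many Steps

A short path can still be hard to follow with finite steps. We therefore turn to the clipped iteration
$$\theta_{k+1}=\theta_k+t_kv(\theta_k),\qquad t_k=\min\{1,\eta/\|v(\theta_k)\|\},\tag{3}$$
with scalar inputs and outputs and orthogonal initialization.

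**Theorem 4.1.** *There are an absolute constant $A$ and a constant $c_g>0$ such that the following holds with $\zeta=c_gT^{-A}$. Let $\delta\in(0,1)$ and $n\ge256T/(\delta\zeta^2)$. With probability at least $1-\delta$, for every $\eta\in(0,\zeta]$ and every target satisfying*
$$\gamma^T\le L_T^*\le\sqrt2,\qquad |L_j^*|\le\zeta\,(L_T^*)^{j/T}\quad(j<T),\tag{4}$$
*all iterates of (3) are regular, and:*

*(a) For $\epsilon\in(0,1)$, we have $\|L(\theta_k)-L^*\|\le\epsilon$ whenever $k\ge3\sqrt T/\eta+\log_2(1/\epsilon)$.*

*(b) Every iterate has $\|b\|,\|c\|\le3$ and $\|W^j\|_{\rm op}\le C_g$ for all $j\le T$.*

*(c) The iterates converge to a network with $\sigma_{\min}(K)\ge L_T^*/3$.*

*Proof.* See Appendix B.4. ∎

Condition (4) covers the delay task and every target within $\zeta/2$ of it, so the data need only determine the filter to inverse polynomial accuracy. On the delay task, $\sigma_{\min}(K)$ rises from at most $g^T$ to at least $1/3$. Every unit-norm filter with lags up to $T$ can then be read from the trained state with a readout of norm at most 3. In this sense the network has acquired long memory.

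A faint echo of the first input, added to the last label, brings general filters under the theorem.

**Corollary 4.2.** *Let $f$ be any scalar filter with $|f_j|\le1$ for $j\le T/2$ and $f_j=0$ otherwise. Let $\gamma^{T/2}/\zeta\le\epsilon<1$. Multiply the network output by $\alpha=1/(\zeta^2\epsilon)$, and train on labels generated by $f+\epsilon\mathbf e$. On the event of Theorem 4.1, and for $\eta\le\zeta$, part (b) holds and*
$$\|\alpha L(\theta_k)-f\|\le2\epsilon\qquad\text{for all } k\ge3\sqrt T/\eta+\log_2(\alpha/\epsilon).$$

*Proof.* The iteration is (3) with $L^*=(f+\epsilon\mathbf e)/\alpha$. Here $L_T^*=(\zeta\epsilon)^2\in[\gamma^T,1]$. For $j\le T/2$ we have $|L_j^*|\le\zeta(L_T^*)^{1/2}\le\zeta(L_T^*)^{j/T}$, and the other coefficients with $j<T$ vanish. So (4) holds. ∎

## 5 Conclusion

In linear RNNs, Gauss–Newton training creates long memory from an initialization that has none. Its path is short for almost every target, and on a class of long-lag tasks it can be followed in polynomially many steps.

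The results assume a zero initial readout, no damping and exact arithmetic. We do not bound the number of discrete steps for Gaussian initialization or for targets outside (4). The lower bound does not cover first-order methods that let the loss rise above its initial value or that use exponentially large effective learning rates. Nonlinear recurrences remain open.

## References

[AMW23] M. Arbel, R. Menegaux, P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. NeurIPS, 2023.

[BLH18] A. Bernacchia, M. Lengyel, G. Hennequin. Exact natural gradient in deep linear networks and its application to the nonlinear case. NeurIPS, 2018.

[BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[BS73] C. Berger, B. Shaw. Selfcommutators of multicyclic hyponormal operators are always trace class. Bull. AMS, 1973.

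[BSF94] Y. Bengio, P. Simard, P. Frasconi. Learning long-term dependencies with gradient descent is difficult. IEEE Trans. Neural Networks, 1994.

[CMG+23] E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen, A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. ICLR, 2023.

[DHL18] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[ESP+21] M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan, A. Fletcher. Implicit bias of linear RNNs. ICML, 2021.

[HM94] U. Helmke, J. Moore. *Optimization and Dynamical Systems*. Springer, 1994.

[HMR18] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.

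[Huh20] D. Huh. Curvature-corrected learning dynamics in deep neural networks. ICML, 2020.

[KN04] R. Killip, I. Nenciu. Matrix models for circular ensembles. IMRN, 2004.

[LHEL21] Z. Li, J. Han, W. E, Q. Li. On the curse of memory in recurrent neural networks: approximation and optimization analysis. ICLR, 2021.

[MS11] J. Martens, I. Sutskever. Learning recurrent neural networks with Hessian-free optimization. ICML, 2011.

[PMB13] R. Pascanu, T. Mikolov, Y. Bengio. On the difficulty of training recurrent neural networks. ICML, 2013.

[Ros70] H. Rosenbrock. *State-Space and Multivariable Theory*. Nelson, 1970.

[SL26] M. Sabanayagam, S. Lucey. Optimizer geometry sets the pace: spectral learning dynamics in matrix factorization. arXiv:2610.04249, 2026.

[Sma76] S. Smale. A convergent process of price adjustment and global Newton methods. J. Math. Economics, 1976.

[SMDH13] I. Sutskever, J. Martens, G. Dahl, G. Hinton. On the importance of initialization and momentum in deep learning. ICML, 2013.

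[ZMG19] G. Zhang, J. Martens, R. Grosse. Fast convergence of natural gradient descent for over-parameterized neural networks. NeurIPS, 2019.

## A Background on Random Matrices

**Singular values** [DS01]. Let $G$ be an $m\times d$ standard Gaussian matrix with $m\ge d$. Each of the bounds
$$\sigma_{\min}(G)\ge\sqrt m-\sqrt d-t,\qquad \|G\|_{\rm op}\le\sqrt m+\sqrt d+t$$
fails with probability at most $e^{-t^2/2}$.

**Conditioning.** Let $U_0,U_1,\dots$ be $n\times d$ matrices whose columns are jointly orthonormal. Suppose that each $U_k$ is determined by $W_0U_0,\dots,W_0U_{k-1}$, and condition on these products.

- Under Gaussian initialization, $W_0U_k/g$ has i.i.d. $\mathcal N(0,1/n)$ entries.
- Under orthogonal initialization, $W_0U_k/g$ is a uniformly random orthonormal frame in the orthogonal complement $Y_k$ of the columns of the earlier products.

Both facts follow by induction from rotation invariance.

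## B Proofs

### B.1 Proof of Proposition 2.1

(a) Since $c_0=0$, the linearized coefficient at lag $T$ is $c^\top W_0^Tb_0$. It is at most $g^T\|c\|$.

(b) We saw that $K(\theta)$ has full column rank. Let $u_0,\dots,u_T$ be its Gram–Schmidt basis, and let $P$ project onto the span of $u_0,\dots,u_{T-1}$. Since $Pc=0$,
$$1=c^\top W^Tb=\|b\|\,(c^\top u_T)\prod_{k<T}u_{k+1}^\top Wu_k .$$
The AM–GM inequality gives $\|b\|^2+\|c\|^2+\|WP\|^2\ge T+2$. With the same $P$, this expression equals $1+g^2T$ at $\theta_0$. The triangle inequality gives the claim.

(c) On the ball of radius $(1-g)/2$ around $\theta_0$ we have $\|W\|_{\rm op}\le\gamma$, $\|b\|\le\frac32$ and $\|c\|\le\frac12$. Hence $|L_j|\le\gamma^j$, $\|\nabla L_j\|\le2(j+1)\gamma^j$ and $\mathcal E\ge\frac12-\gamma^T$.

At a point of this ball with $\mathcal E\le\frac12$, we also have $\sum_{j<T}L_j^2\le2\gamma^T$ and $|1-L_T|\le1$. It follows that $\|\nabla\mathcal E\|\le C_g\gamma^{T/2}$. For small $c_g$, induction now keeps $\theta_0,\dots,\theta_m$ in the ball.

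The second derivatives of $L_j$ on the ball are $O((j+1)^2\gamma^j)$, so the Hessian of $\mathcal E$ is bounded there by $C_g$. For gradient descent with a small enough learning rate, the same induction and the descent lemma therefore show that the loss does not increase. ∎

### B.2 Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** By (1), $\dot L=L^*-L$, and $L(\theta_0)=0$. This gives the first claim.

For symmetric $X$, the curve $(e^{sX}We^{-sX},e^{sX}B,Ce^{-sX})$ leaves $L$ unchanged. So $\xi_X=(XW-WX,XB,-CX)$ lies in $\ker J$. Since $\dot\theta$ lies in the range of $J^\top$,
$$\tfrac{d}{dt}\operatorname{tr}(X\mu)=2\langle\xi_X,\dot\theta\rangle=0 .\qquad∎$$

**Lemma 3.2.** We attach a delay line that cancels the filter. Let $E_0,\dots,E_T$ be the $Nd\times d$ block columns of the identity. Define $Z$ by $ZE_j=E_{j+1}$ for $j<T$ and $ZE_T=0$. Put
$$\tilde W=\begin{pmatrix}W&0\\0&Z\end{pmatrix},\qquad \tilde B=\begin{pmatrix}B\\E_0\end{pmatrix},\qquad \tilde C=(C,\,-L(\theta)).$$
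Then $\tilde C\tilde W^j\tilde B=0$ for $j\le T$.

For $1\le k\le N$, let $P_k$ project onto the span of the columns of $\tilde B,\dots,\tilde W^{k-1}\tilde B$. Set $P_0=0$ and $P_k^\perp=I-P_k$. We have
$$\operatorname{rank}P_k\le Nd,\qquad P_k^\perp\tilde B=0,\qquad \tilde CP_k=0,\qquad P_k^\perp\tilde WP_{k-1}=0 .$$

We bound $z_k=\operatorname{tr}P_k(\tilde W\tilde W^\top-\tilde W^\top\tilde W)$ in two ways. From below,
$$z_k=\|P_k\tilde WP_k^\perp\|^2-\|P_k^\perp\tilde WP_k\|^2\ge-\|\tilde W(P_k-P_{k-1})\|^2 .\tag{5}$$

For the upper bound, the two diagonal blocks of the commutator are
$$(W_0W_0^\top-W_0^\top W_0)+B_0B_0^\top-BB^\top+C^\top C\qquad\text{and}\qquad E_TE_T^\top-E_0E_0^\top .$$
The relations $P_k^\perp\tilde B=0$ and $\tilde CP_k=0$ give
$$\Big\|P_k\binom B0\Big\|^2=\|B\|^2-\Big\|P_k^\perp\binom0{E_0}\Big\|^2\ge\|B\|^2-d,\qquad \|(C,0)P_k\|=\|(0,L)P_k\|\le\|L\| .$$
The trace of $\mu(\theta)=\mu(\theta_0)$ gives $\|B\|^2-\|B_0\|^2=\|C\|^2$. Hence
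$$z_k\le Nd\kappa-\|C\|^2+2d+\|L\|^2 .\tag{6}$$

Combine (5) and (6) and average over $k$. The lemma follows because
$$\sum_{k=1}^N\|\tilde W(P_k-P_{k-1})\|^2=\|\tilde WP_N\|^2\le\big(\|W-W_0\|+a\sqrt{Nd}\big)^2 .\qquad∎$$

### B.3 Proof of Theorem 3.3

Work on the maximal interval of existence, and parameterize the flow by $\tau=1-e^{-t}$. By Lemma 3.1, $L=\tau L^*$ and $d\theta/d\tau=J^+L^*$.

**Leaving the Initial Point.** Put $\rho=(\lambda/8a)^N$. If $\|\theta-\theta_0\|\le\rho$, telescoping each product $W^jB$ gives
$$\|K(\theta)-K(\theta_0)\|_{\rm op}\le N^2(2a)^T\rho\le\lambda^N/2 .$$
By (2), $\|d\theta/d\tau\|\le2M\lambda^{-N}\le(2/\lambda)^N$ in this ball. So the flow exists up to $\tau_0=(\lambda^2/16a)^N$, and its length up to that point is at most $\rho\le1$.

**An Energy Identity.** For $\tau\ge\tau_0$, put $s=\log\tau$ and use primes for $d/ds$. Since $L$ is linear in $C$, we have $L=J(0,0,C)$. Therefore
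$$\theta'=J^+L=J^+J\,(0,0,C).$$
As $J^+J$ is an orthogonal projection,
$$\|\theta'\|^2=\langle\theta',(0,0,C)\rangle=\tfrac12(\|C\|^2)' .\tag{7}$$

**Bounding the Length.** Let $\ell(s)$ be the length travelled from $\theta_0$. Lemmas 3.1 and 3.2 give $\sqrt N\|C(s)\|\le\ell(s)+D$. If $0\le s_2-s_1\le N/2$, then (7) and the Cauchy–Schwarz inequality yield
$$(\ell(s_2)-\ell(s_1))^2\le\frac N2\cdot\frac12\|C(s_2)\|^2\le\frac14(\ell(s_2)+D)^2 .$$
So $\ell+D$ at most doubles on such an interval. The range $[\log\tau_0,0]$ is covered by at most $1+2\log(16a/\lambda^2)$ of them. Since $2\log2<3/2$,
$$\ell\le2(16a/\lambda^2)^{3/2}(1+D),$$
which is the stated bound.

**Global Existence.** Because the length is finite, the flow has a limit $\theta_*$ at the end of its maximal interval. There $L(\theta_*)=\tau_*L^*$ for some $\tau_*\in[\tau_0,1]$.

Multiplying $C$ by $\tau_*$ is a diffeomorphism that multiplies $L$ by $\tau_*$. So $\tau_*L^*$ is a regular target and $\theta_*$ is a regular point. If $\tau_*<1$, the flow could be continued, a contradiction. Hence $\tau_*=1$. The formula for the loss follows from Lemma 3.1. ∎

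### B.4 Proof of Theorem 4.1

We write $x\lesssim y$ if $x\le C_gT^py$ for an absolute constant $p$, and $O^*(y)$ for a quantity of norm $\lesssim y$. An *inverse polynomial* is a number of the form $c_gT^{-p}$. We choose inverse polynomials $\rho,\rho_1,\rho_2,\zeta$ in this order, each sufficiently small in terms of the earlier ones. Implied constants never depend on $\rho_2$ or $\zeta$.

**Step 1: A Reference Curve.** By Lemma C.2, with probability at least $1-\delta$ there are an orthogonal matrix $\bar U$ and orthonormal vectors $u_0=b_0,u_1,\dots,u_{2T+2}$ such that
$$\bar Uu_k=u_{k+1}\quad(k\le2T+1),\qquad \|g\bar U-W_0\|\le\zeta .$$
The rest of the proof is deterministic. Put $S=\sum_{k<T}u_{k+1}u_k^\top$. For $R\ge0$ define
$$r=\sqrt{g^2+R^2},\qquad \beta=\sqrt{1+R^2},\qquad \bar\theta=\big(g\bar U+(r-g)S,\ \beta u_0,\ Ru_T\big).$$

At this point $\|W\|_{\rm op}=r$ and $L_T=R\beta r^T$. Also $c^\top W^jb=0$ for every other $j\le2T+2$. For $j\le T$,
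$$\nabla L_j=\Big(R\beta r^{j-1}\sum_{k<j}u_{T-j+1+k}u_k^\top,\ \ Rr^ju_{T-j},\ \ \beta r^ju_j\Big).$$
These gradients are mutually orthogonal and satisfy $\|\nabla L_j\|\ge r^j$. Moreover,
$$\frac{d\bar\theta}{dR}=\Big(\frac RrS,\frac R\beta u_0,u_T\Big)=\frac{\nabla L_T}{\beta r^T}.\tag{8}$$
The unit tangent of the curve is therefore the value of the vector field
$$w(\theta)=J^+\mathbf e/\|J^+\mathbf e\| .$$

The speed $q=\|d\bar\theta/dR\|$ increases with $R$ and is at most $\sqrt{T+2}$. So the arclength $s$ satisfies $s\le Rq$.

Stop the curve at the point $\theta_\dagger$ where $L_T=L_T^*$, and mark its parameters with $\dagger$. By (4), $R_\dagger\le1$. Hence $s_\dagger\le\sqrt{T+2}$ and $r_\dagger^T\ge L_T^*/\sqrt2$. Along the stopped curve,
$$r^T\le C_gL_T^* .\tag{9}$$
Indeed, $Rr^T\le L_T^*$, and $r^T>L_T^*$ would force $R^2>\gamma^2-g^2$.

**Step 2: Local Bounds.** Fix a point of the curve. Using its value of $r$, put $\hat L_j=L_j/r^j$, and let $\hat J$ be the derivative of $\hat L$.

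Within distance $g/T$ of this point, $\|W\|_{\rm op}\le r(1+1/T)$ and $\|b\|,\|c\|\le3$. So the first three derivatives of $\hat L$ are $O^*(1)$ there.

The scaled columns $W^jb/r^j$ equal $\beta u_j$ at the point itself. Hence there is an inverse polynomial $\rho\le g/T$ such that, within distance $\rho$,
$$\sigma_{\min}\big(K\operatorname{diag}(r^{-j})\big)\ge\tfrac12,\qquad \|\hat J^+\|_{\rm op}\le2 .\tag{10}$$
We have $J^+=\hat J^+\operatorname{diag}(r^{-j})$ and $\|\hat J^+\mathbf e\|\ge1/\|\hat J\|_{\rm op}$. It follows that $\|J^+\mathbf e\|\gtrsim r^{-T}$, and that the first two derivatives of $w$ are $O^*(1)$. Fix $Q$ with $1\le Q\lesssim1$ that bounds all these derivatives of $\hat L$ and $w$.

**Step 3: Stability of the Curve.** The Lipschitz bound $Q$ alone would allow errors to grow exponentially. The next lemma gives the cancellation that prevents this.

**Lemma B.1.** *At $\bar\theta$ with $R>0$, every $\xi\in\ker J$ satisfies $|\nabla^2L_T[\xi,\xi]|\le13L_T\|\xi\|^2/R^2$.*

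It is proved in Appendix B.5. Write $w'$ for the derivative of $w$ at a point of the curve with $s>0$. We claim that
$$\langle\xi,w'\xi\rangle\le\frac{14}{s}\|\xi\|^2\qquad\text{if }\xi\perp\nabla L_0,\dots,\nabla L_{T-1}.\tag{11}$$

Such a vector has the form $\xi=\xi^0+xw$ with $\xi^0\in\ker J$. Since $w$ has constant norm, $\langle w,w'\xi\rangle=0$.

Locally $w=\sum_jy_j(\theta)\nabla L_j(\theta)$ with smooth coefficients. On the curve the only nonzero coefficient is $y_T=1/\|\nabla L_T\|$. By Lemma B.1 and (8),
$$\langle\xi^0,w'\xi^0\rangle=\frac{\nabla^2L_T[\xi^0,\xi^0]}{\|\nabla L_T\|}\le\frac{13}{Rq}\|\xi^0\|^2 .$$

Finally, $w'w$ is the curvature vector of the curve. The vector $d^2\bar\theta/dR^2=(g^2S/r^3,u_0/\beta^3,0)$ has norm at most $q/R$, so $\|w'w\|\le1/(Rq)$. Adding these bounds and using $s\le Rq$ proves (11).

**Step 4: Convergence Near the Endpoint.** Suppose that some iterate $\theta_m$ is within $3\rho_1$ of $\theta_\dagger$. Put
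$$\varepsilon_k=\|\operatorname{diag}(r_\dagger^{-j})(L^*-L(\theta_k))\| .$$
By (4), Step 2 and $\zeta\le\rho_1$, we have $\varepsilon_m\lesssim\rho_1$, with a constant independent of $\rho_1$. Choose $\rho_1$ so that
$$\varepsilon_m\le\frac1{4Q},\qquad 3\rho_1+4\varepsilon_m\le\rho,\qquad \max(1,r_\dagger^T)\,\varepsilon_m\le1 .$$

In the $\rho$-ball around $\theta_\dagger$ we have $\|v(\theta_k)\|\le2\varepsilon_k$. Taylor's formula then gives
$$\varepsilon_{k+1}\le(1-t_k)\varepsilon_k+2Qt_k^2\varepsilon_k^2\le(1-t_k/2)\varepsilon_k .$$
So step $k$ has length at most $2t_k\varepsilon_k\le4(\varepsilon_k-\varepsilon_{k+1})$. By induction, the later iterates stay in the ball and travel a total distance of at most $4\varepsilon_m\le1$.

At most $1/\eta$ of these steps are clipped. Every other step at least halves $\varepsilon_k$.

**Step 5: Following the Curve.** Let $\bar\theta_k$ be the point at arclength $k\eta$, with parameter $r_k$. Put $m=\max\{0,\lfloor(s_\dagger-\rho_1)/\eta\rfloor\}$ and
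$$\xi_k=\theta_k-\bar\theta_k,\qquad e_k=\max_{j<T}|L_j(\theta_k)|/r_k^j .$$
We prove by induction that $\|\xi_k\|\le\rho_2$ and $e_k\le\rho_2$ for $k\le m$. Initially $\|\xi_0\|\le\zeta$ and $e_0=0$. Assume the bounds up to some $k<m$.

*The step is nearly tangent.* On the last $\rho_1$ units of the curve, (10) gives $dL_T/ds=\|\nabla L_T\|\ge r_\dagger^T/2$. So $L_T^*-L_T(\bar\theta_k)\gtrsim L_T^*$. By (9), the same bound holds at $\theta_k$ when $\rho_2$ is small.

Put $\chi=L_T^*/r_k^T$, so that $\chi\gtrsim1$. Condition (4) gives $|L_j^*|/r_k^j\le\zeta\chi^{j/T}\lesssim\zeta\chi$ for $j<T$. Consequently,
$$v(\theta_k)=(L_T^*-L_T(\theta_k))\,\|J^+\mathbf e\|\,w(\theta_k)+O^*(\zeta\chi+e_k),$$
and the coefficient of $w(\theta_k)$ is $\gtrsim\chi$. For small $\rho_2$ and $\zeta$, the step is therefore clipped, $t_k\lesssim\eta/\chi$, and
$$\theta_{k+1}=\theta_k+\eta w(\theta_k)+O^*(\eta(\zeta+e_k)).\tag{12}$$

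*The short lags stay small.* For $j<T$, Taylor's formula gives
$$L_j(\theta_{k+1})=(1-t_k)L_j(\theta_k)+t_kL_j^*+O^*(r_k^j\eta^2).$$
Since $r_k$ increases and $\eta\le\zeta$, we get $e_{k+1}\le e_k+O^*(\eta\zeta)$. As $m\eta\le\sqrt{T+2}$, it follows that $e_i\lesssim\zeta$ for all $i\le k+1$.

*The parameter error stays small.* Expanding $L_j$ around $\bar\theta_k$ shows that the component of $\xi_k$ in the span of $\nabla L_0,\dots,\nabla L_{T-1}$ is $O^*(\zeta+\rho_2^2)$. Subtracting the motion of the curve from (12) gives
$$\xi_{k+1}=\xi_k+\eta w'(\bar\theta_k)\xi_k+O^*(\eta(\zeta+\rho_2^2)).$$
For $\xi\ne0$ we have
$$\|\xi+\eta w'\xi\|\le\|\xi\|+\eta\frac{\langle\xi,w'\xi\rangle}{\|\xi\|}+\tfrac12\eta^2Q^2\|\xi\| .$$
Apply (11) to the remaining component of $\xi_k$, and put $\omega(s)=\min(Q,14/s)$. We obtain
$$\|\xi_{k+1}\|\le(1+\eta\omega(k\eta))\|\xi_k\|+O^*(\eta(\zeta+\rho_2^2)).$$
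Because $\omega$ is nonincreasing and $\eta Q\le1$,
$$\sum_{k<m}\eta\,\omega(k\eta)\le2+14\log(Q\sqrt{T+2}).$$
The product of the growth factors is thus polynomial, and $\|\xi_{k+1}\|\lesssim\zeta+\rho_2^2$. Choosing first $\rho_2$ and then $\zeta$ small enough closes the induction.

**Completing the Proof.** The iterate $\theta_m$ is within $3\rho_1$ of $\theta_\dagger$, so Step 4 applies. Since $m+1/\eta\le3\sqrt T/\eta$, this proves (a). Every iterate is within $\rho$ of the curve, so Step 2 and (9) give regularity and (b). The limit is within $\rho$ of $\theta_\dagger$, so (10) and $r_\dagger^T\ge L_T^*/\sqrt2$ give (c). ∎

### B.5 Proof of Lemma B.1

We use the transfer function and the Rosenbrock system matrix [Ros70],
$$F(z)=c^\top(z-W)^{-1}b,\qquad \mathcal M(z)=\begin{pmatrix}W-z&b\\c^\top&0\end{pmatrix}.$$
They satisfy $\det\mathcal M=\det(W-z)\,F$. Let dots denote derivatives along the line $\bar\theta+\epsilon\xi$ at $\epsilon=0$. Two logarithmic derivatives give
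$$\ddot F/F-(\dot F/F)^2=-\operatorname{tr}\big[(\mathcal M^{-1}\dot{\mathcal M})^2\big]+\operatorname{tr}\big[((W-z)^{-1}\dot W)^2\big].$$

Expand at $z=\infty$ and take constant terms. By Step 1, $F=L_Tz^{-T-1}(1+O(z^{-T-1}))$. Since $\ddot F=O(1/z)$, the constant term of $\ddot F/F$ is $\ddot L_T/L_T$. Since $\xi\in\ker J$, we have $\dot F/F=O(1/z)$. The last trace is $O(z^{-2})$.

Write $\mathcal M^{-1}=[\Phi,\nu]$, where $\nu$ is the last column. Put $X=[\dot W,\dot b]$ and $\psi=(\dot c,0)$, so that $\|\xi\|^2=\|X\|^2+\|\psi\|^2$. We have shown that $-\ddot L_T/L_T$ is the constant term of
$$\operatorname{tr}(\Phi X\Phi X)+2\psi^\top\Phi X\nu+(\psi^\top\nu)^2 .\tag{13}$$

**The Inverse Matrix.** Let $Y$ be the orthogonal complement of $u_0,\dots,u_T$, and let $\Gamma$ be the compression of $\bar U$ to $Y$. Write $x=\sum_{k\le T}x_ku_k+x_Y$, and similarly for $f$. The system $\mathcal M(x,x_*)=(f,f_*)$ reads
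$$Rx_T=f_*,\qquad rx_k=f_{k+1}+zx_{k+1}\quad(k<T),$$
$$(z-g\Gamma)x_Y=gx_Tu_{T+1}-f_Y,\qquad \beta x_*=f_0+zx_0-gu_0^\top\bar Ux_Y .$$

Solve these equations in the order shown, and let $\Phi_k,\nu_k$ be the coefficients of $z^k$. No power above $z^{T+1}$ occurs, so only indices $|k|\le T+1$ contribute to the constant term of (13).

Taking $f_*=0$, and using $\|\Gamma\|_{\rm op}\le1$ and $\beta\ge r\ge g$, gives
$$\|\Phi_k\|_{\rm op}\le\sqrt2\,r^{-k-1}\quad(k\ge0),\qquad \|\Phi_{-k}\|_{\rm op}\le\sqrt2\,g^{k-1}\quad(k\ge1).$$

Taking $f=0$ and $f_*=1$ gives
$$\nu_k=\frac{(u_{T-k},0)}{Rr^k}\ \ (0\le k\le T),\qquad \nu_{T+1}=\frac{(0,1)}{R\beta r^T},\qquad \nu_{-k}=\frac{g^k(u_{T+k},0)}{R}\ \ (1\le k\le T+1).$$
These vectors are mutually orthogonal. They satisfy $\|\nu_k\|\le r^{-k}/R$ and $\|\nu_{-k}\|\le g^k/R$ for $0\le k\le T+1$.

**The Three Terms.** Recall that $r^2-g^2=R^2$. The first term of (13) contributes at most
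$$\|X\|^2\sum_k\|\Phi_k\|_{\rm op}\|\Phi_{-k}\|_{\rm op}\le\frac{6\|X\|^2}{r(r-g)}\le\frac{12\|X\|^2}{R^2}.$$

By Cauchy–Schwarz and the orthogonality of the $\nu_k$, the second contributes at most
$$2\|\psi\|\|X\|\Big(\sum_k\|\Phi_{-k}\|_{\rm op}^2\|\nu_k\|^2\Big)^{1/2}\le2\|\psi\|\|X\|\Big(\frac4{r^2R^2}\sum_{k\ge0}(g/r)^{2k}\Big)^{1/2}=\frac{4\|\psi\|\|X\|}{R^2}.$$

The third contributes at most $\|\psi\|^2/R^2$, by the same orthogonality and $\|\nu_k\|\|\nu_{-k}\|\le R^{-2}$. The three bounds sum to at most $13\|\xi\|^2/R^2$. ∎

## C Krylov Recursions with Random Matrices

Put $U_0=B_0$. Let $\Pi_k$ project onto the span of the columns of $U_0,\dots,U_k$. Define $U_{k+1}$ by the QR factorization
$$(I-\Pi_k)W_0U_k=U_{k+1}S_{k+1},$$
where $S_{k+1}$ has positive diagonal. The conditioning rule of Appendix A applies to this sequence. It shows that $S_{k+1}$ is almost surely invertible whenever $(k+2)d\le n$.

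**Lemma C.1.** *Let $n\ge16Nd$. Under either initialization, with probability at least $1-2Te^{-n/32}$,*
$$\|W_0\|_{\rm op}\le3g\qquad\text{and}\qquad\sigma_{\min}(K(\theta_0))\ge(g/13)^T .$$

*Proof.* Let $k<T$. In the Gaussian case, $\sqrt n\,S_{k+1}/g$ has, conditionally, the singular values of an $(n-(k+1)d)\times d$ standard Gaussian matrix. Except with probability $e^{-n/32}$, the least of these is at least
$$\sqrt n\Big(\sqrt{15/16}-\sqrt{1/32}-\tfrac14\Big)\ge\sqrt n/2 .$$
Also $\|W_0\|_{\rm op}\le3g$ except with probability $e^{-n/2}$.

In the orthogonal case, represent $W_0U_k/g$ as $G(G^\top G)^{-1/2}$, where $G$ has standard Gaussian columns in $Y_k$. The range of $I-\Pi_k$ lies in $Y_k$. Except with probability $2e^{-n/32}$, we therefore have $\sigma_{\min}((I-\Pi_k)G)\ge\sqrt n/2$ and $\|G\|_{\rm op}\le3\sqrt n/2$.

In both cases, $\sigma_{\min}(S_k)\ge g/3$ for all $1\le k\le T$ with the stated probability.

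Let $K_k=[B_0,\dots,W_0^kB_0]$ and $\sigma_k=\sigma_{\min}(K_k)$, so that $\sigma_0=1$. The range of $K_k$ is that of $\Pi_k$. A unit vector $y$ in the range of $\Pi_{k+1}$ can be written as
$$y=W_0U_kz+y',\qquad z=S_{k+1}^{-1}U_{k+1}^\top y .$$
Here $\|z\|\le3/g$, and $y'$ lies in the range of $\Pi_k$ with $\|y'\|\le10$. Representing $U_kz$ and $y'$ through $K_k$ gives a preimage of $y$ under $K_{k+1}$ of norm at most $(3/g+10)/\sigma_k$. Hence $\sigma_{k+1}\ge g\sigma_k/13$. ∎

**Lemma C.2.** *Let $d=1$, $W_0=gU$ with $U$ Haar orthogonal, and $m=2T+2$. Let $\delta,\zeta\in(0,1)$ and $n\ge256T/(\delta\zeta^2)$. With probability at least $1-\delta$, there is an orthogonal $\bar U$ with $\|\bar U-U\|\le\zeta$ such that $b_0,\bar Ub_0,\dots,\bar U^mb_0$ are orthonormal.*

*Proof.* Write $u_k=U_k$ and $\alpha_k=\|\Pi_kUu_k\|$. The range of $\Pi_k$ is the sum of $Y_k^\perp$ and one line in $Y_k$. Since $\dim Y_k=n-k$, we have $\mathbb E\alpha_k^2=1/(n-k)$. Also
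$$\|Uu_k-u_{k+1}\|^2=2-2\sqrt{1-\alpha_k^2}\le2\alpha_k^2 .$$
So the orthonormal frames $V=[Uu_0,\dots,Uu_{m-1}]$ and $V'=[u_1,\dots,u_m]$ satisfy $\mathbb E\|V-V'\|^2\le4m/n$. By Markov's inequality, $\|V-V'\|\le\zeta/4$ with probability at least $1-\delta$.

Put $P=VV^\top$, $P'=V'V'^\top$ and $H=V'V^\top+(I-P')(I-P)$. Then
$$H-I=(V'-V)V^\top-P'(I-P),$$
so $\|H-I\|\le2\|V-V'\|\le\zeta/2$, and $H$ is invertible.

Let $O$ be the orthogonal polar factor of $H$. It is the orthogonal matrix nearest to $H$ in Frobenius norm, so $\|O-I\|\le\zeta$. Since $HV=V'$ and $H^\top HV=V$, we have $OV=V'$. The matrix $\bar U=OU$ therefore maps $u_k$ to $u_{k+1}$ for every $k<m$. ∎
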